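# Directional Stratification and the Sharp Efficiency Bound for Stratified Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratification is known to lower the asymptotic variance of subsample M-estimators, but the existing theory gives only a constant-factor gain at the rate $n^{-1/2}$. We determine the largest possible gain. For a parameter of dimension $d\ge2$, the smallest asymptotic mean squared error over all partitions, allocations and sampling probabilities is $\kappa\,n^{-1-2/(d-1)}$, and we identify $\kappa$. The lower bound covers every design with independent draws and uniformly small unbiased weights. It is matched, up to a factor arbitrarily close to one, by Directional Stratification (DS), which groups observations by the direction of the influence function and samples in proportion to its length. For fixed $d$, DS runs in linear time. We prove that its estimator, computed with a pilot, is asymptotically normal at the rate $n^{-1/2-1/(d-1)}$, and we give a consistent variance estimator for one draw per stratum. When the influence function has a Lebesgue density, uniform sampling within strata cannot reach this rate.

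**Keywords:** Efficiency bound, M-estimation, Optimal subsampling, Stratification

## 1 Introduction

Fitting a model to a very large dataset can be expensive, and a common remedy is to fit it to a weighted subsample. Much of the literature concerns the sampling probabilities. Examples are leverage scores (Ma et al., 2015) and the A-optimal probabilities, which are proportional to the norm of the influence function (Wang et al., 2018; Ting and Brochu, 2018; Wang et al., 2022). A second approach stratifies on influence functions and samples uniformly within strata (Amorim et al., 2021). The two approaches are compared in *Improving optimal subsampling through stratification* (2025).

The closest work to ours is Wang, Wang and Hu (2026), who combine the two. They prove that a stratified non-uniform subsampling estimator is asymptotically normal at the rate $n^{-1/2}$, with covariance no larger than without stratification. Their maximum-variance-reduction stratification (MVRS) slices the leading principal component of the influence function into a fixed number of intervals. They observe that one draw per stratum would be ideal. Their limit theory does not cover that case, and it leaves open how large the maximum reduction is.

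Fine stratification has been studied in other settings. For integration in dimension $D$, it gives mean squared error of order $n^{-1-2/D}$ (Haber, 1966), and Tran et al. (2026) obtain this order for determinantal subsampling of $D$-dimensional data. Rules for scalar stratum boundaries go back to Dalenius and Hodges (1959) and Ekman (1959), and to Singh and Sukhatme (1972) for unequal probabilities. Corlay and Pagès (2015) connect stratification with quantization. Sampling normalized vectors from small cells is also a known device in approximation theory (Bourgain and Lindenstrauss, 1988; Makovoz, 1996), and our upper bounds use it.

This paper optimizes the strata, the allocation and the probabilities jointly. There are three main results.

1. Every design with independent draws and small unbiased weights has asymptotic mean squared error at least $\kappa n^{-1-2/(d-1)}$ (Theorem 1).
2. On every dataset, a simple stratification multiplies the A-optimal variance by at most an absolute constant times $n^{-2/(d-1)}$ (Theorem 2).
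3. The pilot-based DS estimator is asymptotically normal at the optimal rate. Its constant is within a factor $\pi e/6<1.43$ of $\kappa$ with cubic cells, and arbitrarily close to $\kappa$ with better cells (Theorem 3).

The weighted objective is the same as in Wang, Wang and Hu (2026). Only the design changes, and the variance ratio of DS to MVRS tends to zero polynomially. Methods that alter the estimating equation or couple the draws lie outside this class and are discussed in Section 5.

Section 2 sets up the framework and states the efficiency bound. Section 3 develops DS and its theory. Section 4 works out an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theoretical Framework and the Limits of Stratification

### 2.1 Subsampling with Independent Draws

Let $X_1,\dots,X_N$ be i.i.d. copies of $X$, and let $\hat\theta_N$ minimize $N^{-1}\sum_i l(X_i;\theta)$ over $\Theta\subset\mathbb R^d$. Dots denote derivatives in $\theta$, and $y^{\otimes2}=yy^{\rm T}$. The dimension $d\ge2$ is fixed in all limits. We write
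$$m=d-1,\qquad \alpha=m/d,\qquad s_n=n^{-1/m},\qquad r_n=n^{1/2+1/m}.$$

**Assumption 1.** The set $\Theta$ is compact and convex. The risk $\mathbb E\,l(X;\theta)$ has a unique minimizer $\theta_0$, which is interior, and $H=\mathbb E\,\ddot l(X;\theta_0)$ is positive definite.

**Assumption 2.** The loss is twice differentiable in $\theta$. There is a function $L$ with $\mathbb EL^2(X)<\infty$ such that $|l|$, $\|\dot l\|$ and $\|\ddot l\|$ are at most $L(x)$ on $\Theta$, and $\ddot l(x;\cdot)$ is $L(x)$-Lipschitz.

With $H_N=N^{-1}\sum_i\ddot l(X_i;\hat\theta_N)$, the empirical and population influence vectors are
$$\varphi_i=H_N^{-1}\dot l(X_i;\hat\theta_N),\qquad \psi=H^{-1}\dot l(X;\theta_0).$$

Let $\mathcal F$ contain the data and any randomness used in planning, such as a pilot sample. A *design* consists of an $\mathcal F$-measurable number of draws $n'$, probabilities $\pi_{ti}$ and weights $w_{ti}\ge0$ with
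$$\sum_{t=1}^{n'}\pi_{ti}w_{ti}=\frac1N,\qquad i=1,\dots,N. \tag{1}$$
Given $\mathcal F$, the indices $i_1,\dots,i_{n'}$ are independent, and $i_t=i$ with probability $\pi_{ti}$. Define
$$\hat\theta_n=\arg\min_{\theta\in\Theta}\sum_t w_{t,i_t}\,l(X_{i_t};\theta),\qquad T=\sum_t w_{t,i_t}\varphi_{i_t},\qquad \mathbf V_N=n\,\mathbb V(T\mid\mathcal F). \tag{2}$$
The design has *budget $n$* if $n'\le n\{1+o_P(1)\}$. It is *regular* if $w_{\max}=\max\{w_{ti}:\pi_{ti}>0\}$ is $o_P(1)$.

The designs of Wang, Wang and Hu (2026) take $n_j$ draws from stratum $I_j$, with probabilities $\pi_i/\Pi_j$ and weights $\Pi_j/(Nn_j\pi_i)$, where $\Pi_j=\sum_{i\in I_j}\pi_i$. For $n_j=n\Pi_j$, the matrix $\mathbf V_N$ is their $\mathbf V_N^{\rm str}$, and their condition on the probabilities says that $w_{\max}=O_P(1/n)$. Our class also allows arbitrary allocations and overlapping strata.

The first result extends their central limit theorem to any number of strata.

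**Proposition 1.** Under Assumptions 1–2, as $n,N\to\infty$, every regular design satisfies
$$\hat\theta_n-\hat\theta_N=-\{\mathbf I+o_P(1)\}T$$
with probability tending to one. If also $w_{\max}=O_P(1/n)$ and $\|\mathbf V_N^{-1}\|=O_P(1)$, then $\sqrt n\,\mathbf V_N^{-1/2}(\hat\theta_n-\hat\theta_N)\to\mathbb N(0,\mathbf I)$ in distribution.

The best designs have $\mathbf V_N\to0$, so they require a separate limit theorem.

### 2.2 The Efficiency Bound

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with surface measure $\sigma$. Put $u(y)=y/\|y\|$, with $u(0)$ an arbitrary unit vector. The *directional measures* are
$$\nu_N=\frac1N\sum_i\|\varphi_i\|\,\delta_{u(\varphi_i)},\qquad \nu(B)=\mathbb E\big[\|\psi\|\,\mathbb I\{u(\psi)\in B\}\big].$$
For a finite measure $\mu$, write $|\mu|$ for its mass and define
$$\mathbf Q(\mu)=\frac12\iint(u-v)^{\otimes2}\,\mu(du)\mu(dv),\qquad Q=\operatorname{tr}\mathbf Q,\qquad F_k(\mu)=\inf_{\mu_1+\dots+\mu_k=\mu}\ \sum_{t=1}^kQ(\mu_t).$$
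The infimum is over nonnegative measures. It is a fractional version of min-sum clustering (Bartal et al., 2001) with squared distances.

**Proposition 2.** For every dataset with $H_N$ invertible, every design with $n'$ draws has $\operatorname{tr}\mathbf V_N\ge nF_{n'}(\nu_N)$. If no $\varphi_i$ is zero, some design with at most $n'$ draws attains this value.

The joint optimization is therefore a clustering problem on a space of dimension $d-1$. Two further conditions give its asymptotic value.

**Assumption 3.** The measure $\nu$ is nonzero and has a density $g$ with respect to $\sigma$.

**Assumption 4.** $n\to\infty$ and $n^{\max(1,\,2/m)}/N\to0$.

In a generalized linear model, $\psi$ is a scalar multiple of $H^{-1}z$, where $z$ is the covariate vector. If $\psi$ is not almost surely zero, Assumption 3 then holds whenever the covariates other than the intercept have a joint density. We do not require $g$ to be bounded or continuous. For $d\ge3$, Assumption 4 only asks that $n\to\infty$ and $n/N\to0$.

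For a dimension $p$, let
$$c_p=\inf_{k\ge1}k^{1+2/p}F_k\big(\mathrm{Leb}|_{[0,1]^p}\big).$$
With $\omega_p$ the volume of the unit ball, Lemma 4 shows that
$$\frac p{2\pi e}\le\frac p{p+2}\,\omega_p^{-2/p}\le c_p\le\frac p{12}. \tag{3}$$
In particular $c_1=1/12$. Set
$$\Lambda=\int_{\mathbb S}g^{\alpha}\,d\sigma,\qquad \kappa=c_m\Lambda^{2+2/m}.$$

**Theorem 1.** Let Assumptions 1–4 hold, and consider any design with budget $n$.

(i) We have $n^{2/m}\operatorname{tr}\mathbf V_N\ge\kappa-o_P(1)$.

(ii) If the design is regular, then
$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathbb E\min\big(r_n^2\|\hat\theta_n-\hat\theta_N\|^2,\,M\big)\ge\kappa. \tag{4}$$

(iii) Suppose that $\psi$ has a Lebesgue density $f$. If the design takes $n_j$ uniform draws from each set $I_j$ of a partition, with weights $|I_j|/(Nn_j)$, then
$$n^{2/d}\operatorname{tr}\mathbf V_N\ge c_d\Big(\int f^{d/(d+1)}\Big)^{2+2/d}-o_P(1).$$

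These bounds hold for each distribution separately, even if the design is planned with knowledge of $\hat\theta_N$. The truncation in (4) shows that a design cannot evade the bound by placing its variance on rare events.

Part (iii) applies, for example, to linear regression with jointly continuous errors and covariates. Together with Theorem 3, it shows that unequal probabilities improve the *order* of the error once the strata are fine. Without stratification they improve only the constant.

## 3 Directional Stratification

### 3.1 Stratification Variable

Proposition 2 suggests stratifying on $u(\varphi_i)$ and sampling in proportion to $\|\varphi_i\|$. Short vectors would then receive very large weights, which would amplify the pilot error. The following routine avoids this by placing short vectors on a sequence of smaller spheres.

**Shell routine.** The input is a set of vectors $y_i$, $i\in I\subset\{1,\dots,N\}$, an integer $1\le k\le N$, and a positive number $a\ge N^{-1}\sum_{i\in I}\|y_i\|$.

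1. Write $y_i=ax_iz_i$ with a size $x_i\ge1$, as follows. If $\|y_i\|\ge a$, take $z_i=u(y_i)$. If $0<\|y_i\|<a$, take $z_i=2^{-s}u(y_i)$, with the integer $s$ chosen so that $x_i\in[1,2)$. If $y_i=0$, take $x_i=1$ and $z_i=0$.
2. Let $D=342\,k^{-1/m}$. If $D\le1$, tile $\mathbb R^d$ by cubes of diameter $D$ and group the indices by the cube containing $z_i$. Otherwise use a single group.
3. Make each index with $x_i>N/k$ a stratum by itself. Scan the other indices of each group, closing a stratum once its total size reaches $N/k$. The indices left over in a group form one more stratum.
4. Draw one index from each stratum with probability $\pi_{ti}\propto x_i$, and use the weight $1/(N\pi_{ti})$.

In practice the $\varphi_i$ are unknown. Take a uniform pilot sample of size $n_0\le N$ without replacement. Let $\tilde\theta$ be its M-estimator and $\tilde H$ its average Hessian at $\tilde\theta$. Put $\tilde\varphi_i=\tilde H^{-1}\dot l(X_i;\tilde\theta)$, and let $\tilde\nu_N$ be the directional measure of these vectors.

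**Theorem 2.** The shell routine creates at most $4k$ strata, its weights are at most $2/k$, and its sampling variance satisfies
$$\operatorname{tr}\mathbb V\Big(\sum_tw_{t,i_t}y_{i_t}\Big)\le C_0\,a^2k^{-1-2/m}, \tag{5}$$
where $C_0$ is an absolute constant. If Assumptions 1–2 hold, $n\to\infty$, $n\le N$ and $n_0\ge n^{2/m}$, then the routine applied to all the $\tilde\varphi_i$, with $k=\lfloor n/4\rfloor$ and $a=O_P(1)$, gives $\hat\theta_n-\hat\theta_N=O_P(r_n^{-1})$.

Unstratified A-optimal subsampling has $\operatorname{tr}\mathbf V_N^{\rm opt}=(N^{-1}\sum_i\|\varphi_i\|)^2$. Taking $y_i=\varphi_i$ in (5) therefore gives
$$\operatorname{tr}\mathbf V_N\le C_1\,n^{-2/(d-1)}\operatorname{tr}\mathbf V_N^{\rm opt}$$
for every dataset, every $d\ge2$ and $4\le n\le N$. The constant $C_1$ is absolute but large. The sharp constant requires cells adapted to $g$.

### 3.2 Stratification Cells

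Fix a small $\epsilon>0$. Divide each face of $[-1,1]^d$ into $\lceil1/\epsilon\rceil^m$ equal cubes and project them radially onto $\mathbb S$. This gives a partition into *patches* $B_j$. Choose $e_j\in B_j$ and a $d\times m$ matrix $E_j$ whose columns form an orthonormal basis of $e_j^\perp$. The map $\tau_j(u)=E_j^{\rm T}u$ provides local coordinates.

A *pattern* with constant $c$ is a partition of $[0,1)^m$ into sets $C_1,\dots,C_K$, each a finite union of axis-parallel boxes, such that
$$\sum_{b=1}^K\mathbf Q(\mathrm{Leb}|_{C_b})=K^{-1-2/m}\,\frac cm\,\mathbf I_m. \tag{6}$$
The cubic pattern has $K=1$ and $c=m/12$. By Lemma 4, the infimum of $c$ over all patterns is $c_m$.

Given a scale $h_j$, the *cells* of $B_j$ are the nonempty sets
$$\{u\in B_j:\tau_j(u)\in h_j(z+C_b)\},\qquad z\in\mathbb Z^m,\quad 1\le b\le K. \tag{7}$$
We choose the scales so that the product of mass and width is the same in all patches. This is a spherical analogue of the rule of Ekman (1959).

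### 3.3 Practical Algorithm

**Algorithm 1 (Directional Stratification).**

*Step 1: Pilot and strata.*

- 1a) Compute $\tilde\varphi_1,\dots,\tilde\varphi_N$ from the pilot sample.
- 1b) Calculate
$$\hat g_j=\epsilon+\frac{\tilde\nu_N(B_j)}{\sigma(B_j)},\qquad \hat\Lambda=\sum_j\hat g_j^{\alpha}\,\sigma(B_j),\qquad h_j=\Big(\frac{K\hat\Lambda}{n\hat g_j^{\alpha}}\Big)^{1/m},$$
and form the cells (7). Call a cell $A\subset B_j$ *overfull* if $\tilde\nu_N(A)>3\hat g_jh_j^m$.
- 1c) Put $i$ in a remainder set $I_0$ if $\|\tilde\varphi_i\|<\epsilon$ or if $u(\tilde\varphi_i)$ lies in an overfull cell. Group all other indices into strata by the cell containing $u(\tilde\varphi_i)$.
- 1d) Stratify $I_0$ by the shell routine, with $y_i=\tilde\varphi_i$, $a=\epsilon+N^{-1}\sum_{i\in I_0}\|\tilde\varphi_i\|$ and $k=\lceil n\min(1,\sqrt a)\rceil$.

*Step 2: Sampling and estimation.*

- 2a) Independently draw one index from each stratum $I_t$, $t=1,\dots,n'$. Use $\pi_{ti}\propto\|\tilde\varphi_i\|$ in the strata from 1c), and $\pi_{ti}\propto x_i$ in those from 1d).
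- 2b) Compute $\hat\theta_n^{\rm ds}$ from (2) with $w_{ti}=1/(N\pi_{ti})$.

Step 1a) costs $O(Nd^2)$, as does the calculation of A-optimal probabilities. The patch areas do not depend on the data and can be tabulated. Patch and cell labels are obtained by rounding, and the indices are grouped by bucket sorting. For a fixed dimension and pattern, the design is thus built in $O(N)$ time.

### 3.4 Theoretical Properties of the Practical Estimator

Within-stratum sample variances vanish when each stratum contributes one draw. We instead center at the stratum totals, which are available from Step 1:
$$\hat{\mathbf V}_N=n\sum_{t=1}^{n'}\Big(w_{t,i_t}\tilde\varphi_{i_t}-\frac1N\sum_{i\in I_t}\tilde\varphi_i\Big)^{\otimes2}.$$

**Theorem 3.** Let Assumptions 1–4 hold, fix a pattern with constant $c$, and suppose that
$$\epsilon\to0,\qquad n\epsilon^d\to\infty,\qquad n_0\epsilon^2/n^{2/m}\to\infty. \tag{8}$$
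Then Algorithm 1 is a regular design with budget $n$, and
$$n^{1/2+1/(d-1)}\big(\hat\theta_n^{\rm ds}-\hat\theta_N\big)\to\mathbb N(0,\Sigma)$$
in distribution, where
$$\Sigma=\frac cm\,\Lambda^{1+2/m}\int_{\mathbb S}(\mathbf I-uu^{\rm T})\,g^{\alpha}(u)\,\sigma(du).$$
The matrix $\Sigma$ is positive definite, and $\operatorname{tr}\Sigma=(c/c_m)\kappa$. Both $n^{2/m}\mathbf V_N$ and $n^{2/m}\hat{\mathbf V}_N$ converge to $\Sigma$ in probability. Consequently,
$$\sqrt n\,\hat{\mathbf V}_N^{-1/2}(\hat\theta_n^{\rm ds}-\hat\theta_N)\to\mathbb N(0,\mathbf I).$$

Whenever $n_0/n^{2/m}\to\infty$, the choice $\epsilon=\max\{n^{-1/(2d)},(n^{2/m}/n_0)^{1/4}\}$ satisfies (8). For $d\ge4$ the pilot may therefore be a vanishing fraction of the subsample. For $d=2,3$ our condition requires a pilot larger than the subsample.

**Corollary 1.** Let Assumptions 1–4 hold.

(i) The infimum of the left side of (4) over regular designs with budget $n$ equals $\kappa$. Under (8), the cubic pattern gives at most $(\pi e/6)\kappa$, and exactly $\kappa$ when $d=2$.

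(ii) Under (8), $\operatorname{tr}\mathbf V_N^{\rm ds}/\operatorname{tr}\mathbf V_N^{\rm str}=O_P(n^{-2/(d-1)})$ for every stratified design with budget $n$ and a fixed number of strata. This includes MVRS with any probabilities.

(iii) Under (8), $\sqrt N(\hat\theta_n^{\rm ds}-\hat\theta_N)=o_P(1)$ if $n/N^{(d-1)/(d+1)}\to\infty$. No regular design with budget $n=O(N^{(d-1)/(d+1)})$ has this property.

By part (iii), a stratified subsample containing a vanishing fraction of the data can be as efficient as the full dataset, and $N^{(d-1)/(d+1)}$ is the threshold size.

## 4 An Analytic Example

Consider least squares without an intercept, with standard normal covariates and independent normal errors. The direction of $\psi$ is uniform and independent of its length, so $g=\mathbb E\|\psi\|/\sigma(\mathbb S)$. Theorem 3 gives
$$\frac{\operatorname{tr}\mathbf V_N^{\rm ds}}{\operatorname{tr}\mathbf V_N^{\rm opt}}=\{c+o_P(1)\}\Big\{\frac{\sigma(\mathbb S)}n\Big\}^{2/m}.$$
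Now consider A-optimal sampling stratified on one linear projection of $\psi$, as in MVRS. By symmetry, the other $d-1$ coordinates keep conditional mean zero in every stratum. The population variance ratio is therefore at least $1-1/d$, however many intervals are used.

The table lists the leading terms of these ratios. The last column uses Theorem 1 and (3). The entries are limits, not simulation results.

| $d$ | One projection | DS, cubic pattern | Lower bound for all designs |
|---|---|---|---|
| 2 | $\ge1/2$ | $(\pi^2/3)\,n^{-2}$ | $(\pi^2/3)\,n^{-2}$ |
| 3 | $\ge2/3$ | $2.09\,n^{-1}$ | $2\,n^{-1}$ |
| 5 | $\ge4/5$ | $1.71\,n^{-1/2}$ | $1.54\,n^{-1/2}$ |
| 15 | $\ge14/15$ | $1.50\,n^{-1/7}$ | $1.21\,n^{-1/7}$ |

## 5 Conclusion and Discussion

We have found the optimal rate and constant for stratified subsampling in smooth M-estimation. DS attains the rate, approaches the constant, and supports normal inference. The constant $c_m$ depends only on the dimension. We determine it exactly for $m=1$ and within the bounds (3) otherwise.

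The optimality statement concerns independent draws and the weighted objective (2). The cube method (Deville and Tillé, 2004) uses dependent draws. The one-step estimator of Su and Wang (2024) adds a full-data gradient correction and estimates $\theta_0$ with error $O_P(n^{-1}+N^{-1/2})$. It reaches full-data efficiency when $n/\sqrt N\to\infty$. For $d\ge4$, Corollary 1(iii) shows that no choice of strata and probabilities in a regular design can match this threshold.

The gain from stratification also declines with the dimension, and the asymptotics of Algorithm 1 need $n$ to be at least exponential in $d$. Growing dimension and nonsmooth losses are not treated here.

## Appendix

Write $\xi_t=w_{t,i_t}\varphi_{i_t}$ and $\psi_i=H^{-1}\dot l(X_i;\theta_0)$. On the events of vanishing probability where $H_N$ or $\tilde H$ is singular, replace it by $\mathbf I$.

Two facts are used repeatedly. By (1), any $\mathcal F$-measurable vectors $y_i$ satisfy
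$$\operatorname{tr}\mathbb V\Big(\sum_tw_{t,i_t}y_{i_t}\Bigm|\mathcal F\Big)\le\sum_t\mathbb E\big(\|w_{t,i_t}y_{i_t}\|^2\mid\mathcal F\big)\le\frac{w_{\max}}N\sum_i\|y_i\|^2. \tag{A.1}$$
Also, for all $x,y\in\mathbb R^d$,
$$\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\,\|y\|\,\|u(x)-u(y)\|^2. \tag{A.2}$$

### A Proofs of Propositions 1 and 2

**Lemma 1.** Under Assumptions 1–2, as $N,n_0\to\infty$,
$$\|\varphi_i-\psi_i\|\le O_P(N^{-1/2})L(X_i),\qquad\|\tilde\varphi_i-\psi_i\|\le O_P(n_0^{-1/2})L(X_i),$$
with factors that do not depend on $i$. With probability tending to one, $\sum_i\varphi_i=0$.

*Proof.* The empirical risk converges pointwise and has an $O_P(1)$ Lipschitz constant, so it converges uniformly on $\Theta$. Hence $\hat\theta_N\to\theta_0$ in probability, and $\hat\theta_N$ solves the score equation with probability tending to one.

By Chebyshev's inequality, the average gradient and Hessian at $\theta_0$ differ from $0$ and $H$ by $O_P(N^{-1/2})$. Expanding the score equation and using the Lipschitz bound on $\ddot l$ gives
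$$\|\hat\theta_N-\theta_0\|+\|H_N-H\|=O_P(N^{-1/2}).$$
The first bound follows from
$$\|\varphi_i-\psi_i\|\le\big(\|H_N^{-1}-H^{-1}\|+\|H^{-1}\|\,\|\hat\theta_N-\theta_0\|\big)L(X_i).$$
The pilot is an i.i.d. sample of size $n_0$, so the same argument applies to it. ∎

**Proof of Proposition 1.** Let $\mathbb P^*f=\sum_tw_{t,i_t}f(X_{i_t})$. By (1), (A.1) and regularity, $\mathbb P^*f\to\mathbb Ef(X)$ in probability for each fixed square-integrable $f$. Applying this to $l(\cdot;\theta)$ and to $L$ gives uniform convergence of the objective. Hence $\hat\theta_n\to\theta_0$ in probability.

With probability tending to one, therefore,
$$0=\mathbb P^*\dot l(\cdot;\hat\theta_n)=H_NT+\bar H(\hat\theta_n-\hat\theta_N),$$
where $\bar H$ averages $\mathbb P^*\ddot l$ along the segment between the two estimators. We have $\|\bar H-\mathbb P^*\ddot l(\cdot;\theta_0)\|\le o_P(1)\,\mathbb P^*L$. Thus $\bar H^{-1}H_N\to\mathbf I$ in probability, which proves the expansion.

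If $w_{\max}=O_P(1/n)$, then $\mathbf V_N=O_P(1)$ by (A.1). For each $\delta>0$,
$$n\sum_t\mathbb E\big[\|\xi_t\|^2\,\mathbb I\{\sqrt n\|\xi_t\|>\delta\}\mid\mathcal F\big]\le\frac{nw_{\max}}N\sum_i\|\varphi_i\|^2\,\mathbb I\Big\{\|\varphi_i\|>\frac\delta{\sqrt n\,w_{\max}}\Big\}.$$
This is $o_P(1)$ because $\|\varphi_i\|\le O_P(1)L(X_i)$. Also $\mathbb E(T\mid\mathcal F)=N^{-1}\sum_i\varphi_i=0$ with probability tending to one. The Lindeberg–Feller theorem, applied conditionally to the vectors $\sqrt n\,\mathbf V_N^{-1/2}\xi_t$, completes the proof. ∎

**Proof of Proposition 2.** For a set $A$ of indices, let
$$\mu_t^A=\sum_{i\in A}\pi_{ti}w_{ti}\|\varphi_i\|\,\delta_{u(\varphi_i)}.$$
Let $(i_t',\xi_t')$ be a conditionally independent copy of $(i_t,\xi_t)$. By (A.2),
$$\tfrac12\,\mathbb E\big[\|\xi_t-\xi_t'\|^2\,\mathbb I\{i_t,i_t'\in A\}\mid\mathcal F\big]\ge Q(\mu_t^A). \tag{A.3}$$
When $A$ contains all indices, the left side is $\operatorname{tr}\mathbb V(\xi_t\mid\mathcal F)$, and the measures $\mu_t^A$ sum to $\nu_N$. This proves the inequality.

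Since $\nu_N$ has finite support, an optimal decomposition $\mu_t=f_t\nu_N$ exists by compactness. For each nonzero piece, set
$$\pi_{ti}=\frac{f_t\{u(\varphi_i)\}\|\varphi_i\|}{N|\mu_t|},\qquad w_{ti}=\frac{|\mu_t|}{\|\varphi_i\|}.$$
Then (1) holds. The length $\|\xi_t\|$ is constant, so (A.3) is an equality. ∎

### B Proof of Theorem 1

Lemma 2 compares $\nu_N$ with $\nu$ at the scale of a single stratum. Lemma 3 gives a lower bound for $F_k$ that is stable under this comparison.

Call $\mu$ *$(\eta,s)$-close* to $\nu$ if there is a measure $\gamma$ on pairs $(u,v)$ with marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$ such that
$$\|u-v\|\le\eta s\quad\gamma\text{-a.e.},\qquad|\mu|+|\nu|-2|\gamma|\le\eta.$$
In that case every $\mu'\le\mu$ is $(\eta+|\mu-\mu'|,s)$-close to $\nu$. To see this, multiply $\gamma$ by $(d\mu'/d\mu)(u)$.

**Lemma 2.** Under Assumptions 1–4, for each fixed $\eta>0$, the following hold with probability tending to one.

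(a) $\nu_N$ is $(\eta,s_n)$-close to $\nu$. So is $\tilde\nu_N$, provided that $n_0/n^{2/m}\to\infty$.

(b) $N^{-1}\sum_i\delta_{\varphi_i}$ is $(\eta,n^{-1/d})$-close to the law of $\psi$.

*Proof.* Let $y_i$ stand for $\varphi_i$ or $\tilde\varphi_i$, and put $\delta=\eta s_n/2$. By Lemma 1, $N^{-1}\sum_i\|y_i-\psi_i\|=o_P(\delta)$. Define
$$b_i=\min(\|y_i\|,\|\psi_i\|)\,\mathbb I\{\|u(y_i)-u(\psi_i)\|\le\delta\}.$$
By (A.2),
$$\Delta_1:=\frac1N\sum_i(\|y_i\|+\|\psi_i\|-2b_i)\le\Big(1+\frac2\delta\Big)\frac1N\sum_i\|y_i-\psi_i\|=o_P(1).$$
Partition $\mathbb S$ into $O(n)$ nonrandom sets $G$ of diameter at most $\delta$. Let $\nu_N^0$ be the directional measure of the $\psi_i$, and let $\Delta_2=\sum_G|\nu_N^0(G)-\nu(G)|$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta_2\le\{O(n)\,\mathbb E\|\psi\|^2/N\}^{1/2}\to0.$$
Put $\mu_G=N^{-1}\sum_{i:\,u(\psi_i)\in G}b_i\delta_{u(y_i)}$ and, reading $0/0$ as $0$,
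$$\gamma=\sum_G\frac{\mu_G\otimes\nu|_G}{\max\{|\mu_G|,\nu(G)\}}.$$
This measure pairs points at distance at most $2\delta$, and the total unpaired mass is at most $\Delta_1+\Delta_2$. This proves (a).

For (b), repeat the construction with unit masses at $\varphi_i$ and $\psi_i$. Take $\delta=\eta n^{-1/d}/2$ and $b_i=\mathbb I\{\|\varphi_i-\psi_i\|\le\delta\}$. Let the $O(n)$ sets $G$ partition a fixed cube of probability at least $1-\eta/4$. The unpaired mass is then at most $\eta/2+o_P(1)$. ∎

**Lemma 3.** Let $\nu$ be a nonzero finite measure with density $g$, either on $\mathbb S$ with $p=m$, or on $\mathbb R^d$ with $p=d$. Let
$$0<\kappa'<c_p\Big(\int g^{p/(p+1)}\Big)^{2+2/p}.$$
There are $\eta>0$ and $n_1$ such that $F_{n'}(\mu)\ge\kappa'n^{-1-2/p}$ whenever $n\ge n_1$, $n'\le(1+\eta)n$, and $\mu$ is $(\eta,n^{-1/p})$-close to $\nu$.

*Proof.* We adapt the localization argument behind Zador's theorem (Zador, 1982; Graf and Luschgy, 2000). Call $n^{1+2/p}\sum_tQ(\mu_t)$ the *cost* of a collection of pieces $\mu_t$. Deleting mass from a piece cannot increase the cost, and neither can dividing a piece into equal submeasures.

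Let $\mathcal K$ be $\mathbb S$ in the first case and a closed cube in the second. Any finite measure $\rho$ on $\mathcal K$ has a decomposition into at most $2k$ pieces with
$$\sum_tQ(\rho_t)\le C_{\mathcal K}|\rho|^2k^{-1-2/p}. \tag{A.4}$$
Indeed, cut $\mathcal K$ into at most $k$ sets of diameter $O(k^{-1/p})$. Then divide each restriction of $\rho$ into the fewest equal parts of mass at most $|\rho|/k$.

Suppose that the lemma fails. Along a sequence $n\to\infty$, there are then $\eta_n\to0$ and measures $\mu$ that are $(\eta_n,n^{-1/p})$-close to $\nu$ and split into at most $(1+\eta_n)n$ pieces of cost below $\kappa'$. Let $\gamma$ be the associated coupling, and fix $\beta,\zeta\in(0,1)$.

*Step 1: transfer to $\nu$.* Delete mass so that the pieces sum to $\gamma_1$. Divide them equally until each has mass at most $|\nu|/(\beta n)$, which adds at most $\beta n$ pieces. Replace each piece $f_t\gamma_1$ by the second marginal of $f_t(u)\gamma(du,dv)$.

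Distances between pairs of points change by at most $2\eta_nn^{-1/p}$, and the squared masses sum to at most $|\nu|^2/(\beta n)$. By Minkowski's inequality, the square root of the cost changes by at most $2\eta_n|\nu|\beta^{-1/2}$. The pieces now sum to $\gamma_2\le\nu$, where $|\nu-\gamma_2|\le\eta_n$, and their cost is at most $\kappa'+o(1)$.

*Step 2: pass to a step density.* Choose disjoint compact sets $G_1,\dots,G_J\subset\mathcal K$, 1-Lipschitz bijections from $G_j$ onto closed cubes of side $h_j$ in $\mathbb R^p$, and constants $g_j>0$. Let $\nu^\circ$ equal $g_j$ times the pullback of Lebesgue measure on each $G_j$, and zero elsewhere. The choice can be made independently of $n$ so that
$$\|\nu^\circ-\nu|_{\mathcal K}\|_{\rm TV}\le\zeta,\qquad\sum_jg_j^{p/(p+1)}h_j^p\ge\int_{\mathcal K}g^{p/(p+1)}-\zeta.$$
In $\mathbb R^d$ this is $L^1$ approximation by step functions. On $\mathbb S$, apply the same approximation in the tangent coordinates of small patches, whose Jacobians tend uniformly to one.

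Delete mass so that the pieces sum to $\min(\gamma_2,\nu^\circ)$. The rest of $\nu^\circ$ has mass at most $\zeta+\eta_n$. Decompose it by (A.4) with $k=\lceil\beta n\rceil$. The pieces now sum to $\nu^\circ$, and their cost is at most
$$\kappa'+C_{\mathcal K}\zeta^2\beta^{-1-2/p}+o(1).$$

*Step 3: separate the sets.* Let $\delta>0$ be a lower bound on the distances between the $G_j$. Assign each piece to a set $G_j$ carrying its largest share, and let $b_t$ be its mass outside that set. Then
$$Q(\mu_t)\ge\tfrac12\delta^2|\mu_t|\,b_t\ge\tfrac12\delta^2b_t^2.$$
There are $O(n)$ pieces, so $\sum_tb_t=O(n^{-1/p})$ by the Cauchy–Schwarz inequality. Delete this mass, and decompose its restriction to each $G_j$ by (A.4) with $k=\lceil\beta n/J\rceil$. This adds $o(1)$ to the cost.

Every piece now lies in a single $G_j$. If $G_j$ carries $n_j$ pieces, then $\sum_jn_j\le\{1+5\beta+o(1)\}n$.

*Step 4: sum the local bounds.* By scaling and the definition of $c_p$, the pieces in $G_j$ have total $Q$ at least $c_pg_j^2h_j^{2p+2}n_j^{-1-2/p}$. Hölder's inequality gives
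$$\sum_jg_j^2h_j^{2p+2}n_j^{-1-2/p}\ge\Big(\sum_jg_j^{p/(p+1)}h_j^p\Big)^{2+2/p}\Big(\sum_jn_j\Big)^{-1-2/p}.$$
Letting $n\to\infty$, we obtain
$$\kappa'+C_{\mathcal K}\zeta^2\beta^{-1-2/p}\ge c_p(1+5\beta)^{-1-2/p}\Big(\int_{\mathcal K}g^{p/(p+1)}-\zeta\Big)_+^{2+2/p}.$$
Let $\zeta\to0$, then $\beta\to0$, and in the Euclidean case let $\mathcal K$ increase to $\mathbb R^d$. This contradicts the choice of $\kappa'$. ∎

**Proof of Theorem 1.** Part (i) follows from Proposition 2 and Lemmas 2(a) and 3.

For (iii), each draw from $I_j$ contributes a variance with trace $Q\{(Nn_j)^{-1}\sum_{i\in I_j}\delta_{\varphi_i}\}$. Hence $\operatorname{tr}\mathbf V_N\ge nF_{n'}(N^{-1}\sum_i\delta_{\varphi_i})$, and Lemmas 2(b) and 3 apply. The integral in (iii) is finite by Hölder's inequality, since $\mathbb E\|\psi\|^2<\infty$.

For (ii), fix $0<\kappa''<\kappa'<\kappa$ and $\delta>0$. Let $Y_t=r_n\xi_t$, let $Y_t'$ be conditionally independent copies, and put
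$$v_t=\mathbb E\{\min(\|Y_t-Y_t'\|^2,\delta^2)\mid\mathcal F\},\qquad v=\sum_tv_t.$$

*Step 1: $\mathbb P(v\ge2\kappa')\to1$.* Some possible value $y_t$ of $Y_t'$ satisfies $\mathbb E\{\min(\|Y_t-y_t\|^2,\delta^2)\mid\mathcal F\}\le v_t$. Let
$$A_t=\{i:\|r_nw_{ti}\varphi_i-y_t\|\le\delta/2\},\qquad\mu'=\sum_t\mu_t^{A_t}\le\nu_N.$$
Markov's inequality gives $\mathbb P(i_t\notin A_t\mid\mathcal F)\le4v_t/\delta^2$. By (A.1) and the Cauchy–Schwarz inequality,
$$|\nu_N-\mu'|=\sum_t\mathbb E\big[\|\xi_t\|\,\mathbb I\{i_t\notin A_t\}\mid\mathcal F\big]\le\Big(\frac{w_{\max}}N\sum_i\|\varphi_i\|^2\Big)^{1/2}\frac{2\sqrt v}\delta.$$
On the event $v<2\kappa'$, the right side is $o_P(1)$ by regularity. On that event, apart from a set of vanishing probability, Lemmas 2 and 3 give $r_n^2F_{n'}(\mu')\ge\kappa'$.

However, $\|Y_t-Y_t'\|\le\delta$ when both indices lie in $A_t$. So (A.3) gives $v\ge2r_n^2F_{n'}(\mu')$. It follows that $\mathbb P(v<2\kappa')\to0$.

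*Step 2: symmetrization.* Let $S=\sum_t\|Y_t-Y_t'\|^2$. It dominates $\sum_t\min(\|Y_t-Y_t'\|^2,\delta^2)$, which has conditional mean $v$ and conditional variance at most $\delta^2v$. Chebyshev's inequality yields
$$\limsup_n\mathbb P(S<2\kappa'')\le\frac{\delta^2\kappa'}{2(\kappa'-\kappa'')^2}.$$
Since $S$ does not depend on $\delta$, we have $\mathbb P(S\ge2\kappa'')\to1$.

Let $Z=\sum_tY_t=r_nT$ and $Z'=\sum_tY_t'$. Then $Z-Z'$ has the law of $W=\sum_t\varepsilon_t(Y_t-Y_t')$, where the $\varepsilon_t$ are independent symmetric signs. Averaging over the signs alone gives $\mathbb E_\varepsilon\|W\|^2=S$ and $\mathbb E_\varepsilon\|W\|^4\le3S^2$.

On $\{S\ge2\kappa''\}$, apply the inequality $\min(x,R)\ge x-x^2/(4R)$ to $x=2\kappa''\|W\|^2/S\le\|W\|^2$. For every $R>0$ this gives
$$\liminf_n\mathbb E\min(\|Z-Z'\|^2,R)\ge2\kappa''-3\kappa''^2/R.$$

*Step 3: removing the copy.* Let $\bar Z$ and $\bar Z'$ be the projections of $Z$ and $Z'$ onto the centered ball of radius $\sqrt M$. They are conditionally i.i.d., so $\mathbb E\|\bar Z-\bar Z'\|^2\le2\mathbb E\|\bar Z\|^2$. Also $\mathbb P(Z\ne\bar Z)\le\mathbb E\|\bar Z\|^2/M$. Therefore
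$$\mathbb E\min(\|Z-Z'\|^2,R)\le2(1+R/M)\,\mathbb E\min(\|Z\|^2,M).$$
Let $n\to\infty$, $M\to\infty$, $R\to\infty$ and $\kappa''\uparrow\kappa$, in that order. This proves (4) with $T$ in place of $\hat\theta_n-\hat\theta_N$. Proposition 1 and bounded convergence transfer the bound to the estimator. ∎

### C Proof of Theorem 2

We first count the groups when $D\le1$. Each $z_i$ is zero or lies on a sphere of radius $\rho=2^{-s}$ with $s\ge0$. If $\rho\ge D$, the cubes meeting that sphere lie in an annulus of volume at most $2Dd\,\omega_d(2\rho)^m$. All other occupied cubes lie in the ball of radius $2D$. Summing over $s$, the occupied cubes have total volume at most $(4d+2)2^m\omega_dD$.

Each cube has volume $D^dd^{-d/2}$. We have $\omega_dd^{d/2}\le(2\pi e)^{d/2}\le(2\pi e)^m$ and $4d+2\le10^m$. The number of groups is thus at most $(40\pi e/D)^m\le k$. This bound is trivial when $D>1$.

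The total size is
$$\sum_ix_i\le2|I|+\sum_i\|y_i\|/a\le3N.$$
Apart from at most one stratum per group, each stratum has size at least $N/k$. Hence there are at most $4k$ strata.

A singleton stratum has weight $1/N\le1/k$ and zero variance. Any other stratum has size $S_t\le2N/k$, so its weights $S_t/(Nx_i)$ are at most $2/k$. Its weighted draw is $aS_tz_{i_t}/N$, and $\operatorname{tr}\mathbb V(z_{i_t})\le D^2$. The last bound also holds for $D>1$, because $\|z_i\|\le1$. The total variance is therefore at most
$$a^2D^2\sum_{t:\,|I_t|>1}(S_t/N)^2\le6a^2D^2/k.$$
This is (5) with $C_0=6\cdot342^2$.

For the last claim, Lemma 1 and (A.1) show that $\sum_tw_{t,i_t}(\varphi_{i_t}-\tilde\varphi_{i_t})$ has conditional variance $O_P\{1/(nn_0)\}=O_P(r_n^{-2})$. Together with (5), this gives $\mathbb V(T\mid\mathcal F)=O_P(r_n^{-2})$. Since $\mathbb E(T\mid\mathcal F)=0$ with probability tending to one, Proposition 1 finishes the proof. ∎

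### D Proof of Theorem 3

Constants $C$ may depend on $d$, the pattern and $\nu$. By Lemma 2, there is a nonrandom sequence $\eta_n\to0$ such that $\tilde\nu_N$ is $(\eta_n,s_n)$-close to $\nu$ with probability tending to one. We work on this event and denote the coupling by $\gamma$.

For small $\epsilon$, the patches have the following properties, uniformly in $j$.

- The diameter of $B_j$ is $O(\epsilon)$, and $\sigma(B_j)\asymp\epsilon^m$.
- On $B_j$, the map $\tau_j$ is injective and 1-Lipschitz, with Jacobian $1+O(\epsilon^2)$. Moreover $u-v=E_j\{\tau_j(u)-\tau_j(v)\}+O(\epsilon\|u-v\|)$.
- Both $B_j$ and $\tau_j(B_j)$ are uniformly bi-Lipschitz images of a cube with side of order $\epsilon$. For $\delta\le\epsilon$, the $\delta$-neighborhoods of their boundaries therefore have measure at most $C\delta\epsilon^{m-1}$.

*Step 1: the histogram.* Let $\hat g=\hat g_j$ on $B_j$, and let $\hat\nu=\hat g\,\sigma$. Let $\bar g$ be the patchwise average of $g$. Then $\|\bar g-g\|_1\to0$, because this holds for continuous functions and averaging is an $L^1$ contraction.

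Let $W_0$ be the set of points within $\eta_ns_n$ of a patch other than their own. By (8), $\sigma(W_0)\le Cs_n/\epsilon\to0$. Hence
$$\|\hat g-\bar g\|_1\le\epsilon\sigma(\mathbb S)+\eta_n+2\nu(W_0)\to0.$$
Since $|x^\alpha-y^\alpha|\le|x-y|^\alpha$, Hölder's inequality gives $\|\hat g^\alpha-g^\alpha\|_1\to0$. In particular $\hat\Lambda\to\Lambda$.

*Step 2: counting cells.* Call the cubes $h_j(z+[0,1)^m)$ *blocks*. Since $\hat g_j\ge\epsilon$,
$$(h_j/\epsilon)^m\le C/(n\epsilon^d)\to0.$$
The number of blocks meeting $\tau_j(B_j)$ and the number contained in it are therefore both equal to
$$\{1+o(1)\}\,\frac{\sigma(B_j)}{h_j^m}=\{1+o(1)\}\,\frac{n\hat g_j^\alpha\sigma(B_j)}{K\hat\Lambda}, \tag{A.5}$$
uniformly in $j$. So there are $n\{1+o(1)\}$ cells, and only $o(n)$ of them come from blocks not contained in $\tau_j(B_j)$.

Put $M_j=3\hat g_jh_j^m$. For small $\epsilon$, a cell $A\subset B_j$ has diameter at most $Ch_j$ and satisfies $\hat\nu(A)\le M_j/2$. The definition of $h_j$ gives
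$$\hat g_jh_j^{m+1}=(K\hat\Lambda/n)^{1+1/m},\qquad\text{so that}\qquad M_jh_j\le Cs_n/n. \tag{A.6}$$

*Step 3: the remainder.* Let $W_1$ be the set of points within $\eta_ns_n$ of a cell other than their own. Within a block, the cell boundaries lie in a bounded number of hyperplanes. Each block therefore contributes at most $C\eta_ns_nh_j^{m-1}$ to $\sigma(W_1\setminus W_0)$. By (A.5),
$$\sigma(W_1\setminus W_0)\le C\eta_n\sum_j\sigma(B_j)\frac{s_n}{h_j}\le C\eta_n\int\hat g^{1/d}\,d\sigma\le C\eta_n.$$
Absolute continuity then gives $\nu(W_1)\to0$. This holds even though $W_1$ depends on the data, because $\sup\{\nu(W):\sigma(W)\le\delta\}\to0$ as $\delta\to0$.

Remove from $\gamma$ the pairs that lie in different cells, and multiply it by $\min\{1,\hat g(v)/g(v)\}$. The mass lost is at most $\nu(W_1)+\|\hat g-g\|_1$. The resulting measure couples $\tilde\nu_N$ with $\hat\nu$ within cells and leaves $o(1)$ mass unpaired. Thus
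$$\sum_A|\tilde\nu_N(A)-\hat\nu(A)|\to0.$$
An overfull cell satisfies $\tilde\nu_N(A)\le2\{\tilde\nu_N(A)-\hat\nu(A)\}$, and the vectors shorter than $\epsilon$ carry mass at most $\epsilon$. Hence $a\to0$ in Step 1d).

By Theorem 2, the remainder uses at most $4k=o(n)$ strata, so the design has budget $n$. The weighted sum of the $\tilde\varphi_i$ drawn from the remainder has a variance with trace at most
$$C_0a^2(n\sqrt a)^{-1-2/m}\le C_0\sqrt a\,r_n^{-2}=o(r_n^{-2}). \tag{A.7}$$

The weights in the remainder are at most $2/(n\sqrt\epsilon)$. The other weights are at most $M_j/\epsilon\le C\hat g_j^{1/d}/(n\epsilon)$, and $\hat g_j\le C\epsilon^{-m}$. Therefore
$$w_{\max}\le C/(n\epsilon^2)\to0, \tag{A.8}$$
and the design is regular.

*Step 4: the covariance.* Let $\mu\le\tilde\nu_N$ be the part contributed by the indices outside $I_0$. The weighted draw from a cell $A$ is $\mu(A)\,u(\tilde\varphi_{i_t})$, and its covariance is $\mathbf Q(\mu|_A)$.

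Multiply the coupling of Step 3 by $(d\mu/d\tilde\nu_N)(u)$, and call the result $\gamma^*$. The unpaired masses
$$\zeta_A=\mu(A)+\hat\nu(A)-2\gamma^*(A\times A)$$
satisfy $\sum_A\zeta_A\to0$. For $A\subset B_j$, both $\mu(A)$ and $\hat\nu(A)$ are at most $M_j$. Treating the unpaired and paired mass separately gives
$$\|\mathbf Q(\mu|_A)-\mathbf Q(\hat\nu|_A)\|\le CM_jh_j^2\zeta_A+CM_jh_j\,\eta_ns_n\,\hat\nu(A).$$
By (A.6) and $h_j/s_n\le C\hat g_j^{-1/d}$, the right side is at most
$$Cr_n^{-2}\big\{\hat g_j^{-1/d}\zeta_A+\eta_n\hat\nu(A)\big\}.$$
For fixed $\beta>0$, these bounds sum to $o(r_n^{-2})$ over the patches with $\hat g_j\ge\beta$. By (A.5), the other patches contain at most $Cn\beta^\alpha$ cells. In every cell, both matrices have norm at most $C(M_jh_j)^2\le Cr_n^{-2}/n$. Letting $\beta\to0$ after $n\to\infty$, we find
$$r_n^2\sum_A\|\mathbf Q(\mu|_A)-\mathbf Q(\hat\nu|_A)\|\to0.$$

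The same per-cell bound shows that the $o(n)$ cells from boundary blocks are negligible. For a block contained in $\tau_j(B_j)$, a change of variables together with (6) and (A.6) gives
$$\sum_{A\text{ in the block}}\mathbf Q(\hat\nu|_A)=\Big(\frac{K\hat\Lambda}n\Big)^{2+2/m}\Big\{K^{-1-2/m}\frac cm(\mathbf I-e_je_j^{\rm T})+O(\epsilon)\Big\}.$$
Multiply by (A.5), sum over $j$, and use Step 1. We obtain
$$r_n^2\sum_A\mathbf Q(\mu|_A)=\frac cm\hat\Lambda^{1+2/m}\sum_j\hat g_j^\alpha\sigma(B_j)(\mathbf I-e_je_j^{\rm T})+o(1)\to\Sigma. \tag{A.9}$$
For each unit vector $v$, we have $1-(v^{\rm T}u)^2>0$ for almost every $u$, so $\Sigma$ is positive definite. Its trace is $c\Lambda^{2+2/m}$.

*Step 5: normality.* Write $T-\mathbb E(T\mid\mathcal F)=T_1+T_2+T_3$. Here $T_1$ and $T_2$ are the centered weighted sums of the $\tilde\varphi_{i_t}$ over the cell strata and the remainder strata. The term $T_3$ is the centered weighted sum of $\varphi_{i_t}-\tilde\varphi_{i_t}$ over all strata.

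By (A.7), $r_n^2\mathbb V(T_2\mid\mathcal F)=o_P(1)$. By (A.1), (A.8), Lemma 1 and (8),
$$r_n^2\,\mathbb V(T_3\mid\mathcal F)=O_P\{n^{2/m}/(n_0\epsilon^2)\}=o_P(1).$$
By (A.6), the conditionally independent summands of $r_nT_1$ are bounded by $Cr_ns_n/n=Cn^{-1/2}$. Their covariances sum to $\Sigma+o_P(1)$ by (A.9). The conditional Lindeberg–Feller theorem gives $r_nT_1\to\mathbb N(0,\Sigma)$, and bounded convergence removes the conditioning.

Since $\mathbb E(T\mid\mathcal F)=0$ with probability tending to one, Proposition 1 yields the limit law of $\hat\theta_n^{\rm ds}$. The same bounds show that $n^{2/m}\mathbf V_N\to\Sigma$.

*Step 6: variance estimation.* The matrix $n^{2/m}\hat{\mathbf V}_N$ is the sum of the outer squares of the summands of $r_nT_1$ and $r_nT_2$. The part from $T_2$ is positive semidefinite and has conditional mean $o_P(1)$, so it is negligible.

The part from $T_1$ has conditional mean $\Sigma+o_P(1)$. It consists of $O(n)$ independent terms bounded by $C/n$, so each entry has conditional variance $O(1/n)$. Hence $n^{2/m}\hat{\mathbf V}_N\to\Sigma$ in probability, and Slutsky's theorem gives the last assertion. ∎

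### E Proof of Corollary 1

**Lemma 4.** The bounds (3) hold, and the infimum of the constants of all patterns is $c_m$.

*Proof.* Taking $k=1$ gives $c_p\le p/12$. A piece $\rho\le\mathrm{Leb}$ with mass $b$ and centroid $\bar x$ has $Q(\rho)=b\int\|x-\bar x\|^2d\rho$. The integral is smallest when $\rho$ is Lebesgue measure on a ball, so
$$Q(\rho)\ge\frac p{p+2}\,\omega_p^{-2/p}\,b^{2+2/p}.$$
Jensen's inequality over $k$ pieces gives the middle bound in (3). The uniform law on a ball of volume one has entropy zero and second moment $p\,\omega_p^{-2/p}/(p+2)$. The Gaussian maximum-entropy inequality then gives the first bound.

Every pattern has $c\ge c_m$ by definition. Conversely, take any decomposition of Lebesgue measure on the unit cube, with densities $f_1,\dots,f_K$. Cut the cube into small subcubes, and cut each subcube $G$ into $K$ slabs of volumes $\int_Gf_b$. Let $C_b$ be the union of the $b$-th slabs. As the mesh tends to zero, $\mathrm{Leb}|_{C_b}$ converges weakly to $f_b\,\mathrm{Leb}$. Thus $K^{1+2/m}\sum_bQ(\mathrm{Leb}|_{C_b})$ can be made arbitrarily close to $c_m$.

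It remains to enforce (6). The cube has $q=2^mm!$ symmetries. Divide it into $q^m$ equal subcubes and place a scaled image of the partition in each, using every symmetry equally often. The number of sets is multiplied by $q^m$ and the total $Q$ by $q^{-m-2}$, so the normalized value is unchanged. The sum of the matrices $\mathbf Q$ is now invariant under signed permutations. It is therefore a multiple of the identity. ∎

**Proof of Corollary 1.** For DS, Theorem 3 shows that the left side of (4) equals $(c/c_m)\kappa$. Under Assumption 4, there are $n_0\le N$ and $\epsilon$ satisfying (8). Part (i) now follows from Theorem 1(ii) and Lemma 4.

For (ii), suppose that the design has $k$ strata, and let $\nu_{N,j}$ be the part of $\nu_N$ from $I_j$. By (A.3),
$$\operatorname{tr}\mathbf V_N^{\rm str}\ge n\sum_j\frac{Q(\nu_{N,j})}{n_j}\ge\frac n{n'}F_k(\nu_N).$$
Apply Lemma 3 with $\kappa'=\kappa/2$ at a fixed value $n_2\ge\max(n_1,k)$. For $n\ge n_2$, closeness at scale $s_n$ implies closeness at scale $s_{n_2}$. By Lemma 2, $F_k(\nu_N)\ge(\kappa/2)n_2^{-1-2/m}$ with probability tending to one. Since $\operatorname{tr}\mathbf V_N^{\rm ds}=O_P(n^{-2/m})$, part (ii) follows.

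For (iii), note that $r_n^2=n^{(d+1)/(d-1)}$. The first claim follows from Theorem 3, because $N/r_n^2\to0$. If instead $r_n^2=O(N)$ and $\sqrt N(\hat\theta_n-\hat\theta_N)=o_P(1)$, then the left side of (4) is zero. This contradicts $\kappa>0$. ∎
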